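\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\oth}{\overline{\theta}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[PAC-Bayesian bounds without a prior]{PAC-Bayesian Bounds without a Prior for Randomly Weighted Empirical Risk Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimizer of an empirical risk whose $N$ terms are multiplied by independent exponential weights. The criterion is convex in a parameter of dimension $d$. It need not be bounded, smooth or integrable. We prove that this estimator satisfies PAC-Bayesian inequalities whose complexity term is a constant times $d$, with no prior and no logarithm of $N$. We also prove that, with probability $1-\eps$, it is an exact risk minimizer for a distribution whose squared Hellinger distance to the true one is at most $(4d+\log(1/\eps))/(N-1)$. We deduce oracle inequalities for the truncated risk of unbounded losses, adaptation to the margin without tuning, and an optimality property at each distribution. Both main theorems are false for the unweighted minimizer, already in dimension two.
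\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper asks what can be guaranteed about a slightly randomized minimizer of a convex empirical criterion, when nothing is known about the distribution of the data. We begin with the setting.

\subsection{General notations}

The observations $Z_1,\dots,Z_N$ are independent and take values in a standard Borel space $\cZ$. Their distributions $P_1,\dots,P_N$ are unknown, and we put $P=\frac1N\sum_iP_i$. We write $Qf$ for the integral of $f$ with respect to $Q$, and $\mathcal K$ for the Kullback-Leibler divergence. The symbol $\E$ denotes expectation over both the sample and the randomization. The parameter set $\Theta$ is a closed convex subset of $\R^d$, $d\geq1$, and $\eps\in(0,1)$ is a confidence parameter.

As in Alquier \cite{Alq}, we distinguish the function that is minimized from the function used to judge the result.

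\begin{dfn}[Criterion and loss]\label{criterion}
A \emph{convex criterion} is a Borel function $(\theta,z)\mapsto\psi_\theta(z)$ from $\R^d\times\cZ$ to $\R\cup\{+\infty\}$, convex and lower semicontinuous in $\theta$, and infinite for $\theta\notin\Theta$. We require that every finite combination $\sum_iw_i\psi_\theta(z_i)$ with positive weights attain a finite minimum.

A \emph{loss} is any Borel function $(\theta,z)\mapsto\ell_\theta(z)$ from $\Theta\times\cZ$ to $\R$. Its risk is $R(\theta)=P\ell_\theta$, when this integral exists.
\end{dfn}The requirement on minima only makes the estimator well defined. It holds when $\Theta$ is compact and $\psi$ is finite on $\Theta$. None of our bounds depends on the size of $\Theta$.

\begin{exm}[Classification and regression]
Here $z=(x,y)$ and $\psi_\theta(z)$ is a convex function of $\langle\theta,x\rangle$, such as the hinge, logistic, quadratic or quantile loss. The design is arbitrary. The loss $\ell$ may be $\psi$ itself, or the 0-1 loss.
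\end{exm}

\begin{exm}[Density estimation]\label{mixture}
Given positive densities $q_0,\dots,q_d$, let $\Theta$ be the simplex of mixture weights, $q_\theta$ the corresponding mixture, and $\psi_\theta=-\log q_\theta$. The ratios $q_j/q_k$ may be unbounded.
\end{exm}

\begin{exm}[Random constraints]\label{scenario}
Each observation carries a convex cost and a closed convex constraint, and $\psi_\theta(z)=+\infty$ when $\theta$ violates the constraint carried by $z$.
\end{exm}

\subsection{Convex risk minimization and PAC-Bayesian point of view}

Convexity alone does not make empirical risk minimization work. Feldman \cite{Fel} showed that it can fail for bounded convex losses in the plane. Positive results use more structure. Carmon, Livni and Yehudayoff \cite{CLY} treat Lipschitz losses. Koren and Levy \cite{KL}, Mehta \cite{Meh}, and Puchkin and Zhivotovskiy \cite{PZ} treat exp-concave losses under smoothness or Lipschitz conditions. For unbounded losses, see Gr\"unwald and Mehta \cite{GM}, who impose tail conditions over the whole model, and \cite{MVZ,TLSJ}, which are specific to linear regression.

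The PAC-Bayesian approach of McAllester \cite{McA} and Catoni \cite{Cat} randomizes the estimator and measures its complexity against a prior. Alquier \cite{Alq} extended it to general losses, with two goals: bounds that hold for every distribution, and estimators that stay close to an empirical minimizer. His empirical bounds need no assumption, but their complexity term is shown to be small only for bounded losses and suitable priors. In that case, a selection among Gibbs distributions at several temperatures achieves the rate $((d+\log\log N)/N)^{\kappa/(2\kappa-1)}$ under a margin assumption with exponent $\kappa$. For a convex risk on a convex body, the uniform prior is suitable \cite{KV}. In general the prior is a real obstacle: Livni and Moran \cite{LM} proved that no prior gives a distribution-free analysis of thresholds on the line.

One distribution-free bound of order $d/N$ is classical. In Example \ref{scenario}, when the cost does not depend on the data, the solution is determined by at most $d$ constraints. This controls its probability of violating a new constraint (Calafiore and Campi \cite{CC}, Campi and Garatti \cite{CG}; see also \cite{BHMZ}). The argument stops as soon as every observation influences the solution. We show that its conclusion extends to all convex criteria, for the following estimator.

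\begin{dfn}[Randomly weighted minimizer]
Let $w_1,\dots,w_N$ be independent exponential variables with mean one, independent of the sample. We let $\tth$ be the minimizer of smallest Euclidean norm of
$$\theta\mapsto\sum_{i=1}^Nw_i\psi_\theta(Z_i),$$
and $\rho$ its conditional distribution given the sample.
\end{dfn}

The estimator is measurable after completion of the probability space \cite[Chapter 14]{RW}. It has no tuning parameter and requires one convex minimization.

The estimator itself is not new. It is one draw from Rubin's Bayesian bootstrap \cite{Rub}, applied to minimization problems by Newton and Raftery \cite{NR}. The analyses we know rely on a local quadratic approximation, either asymptotic \cite{NR,LHW} or not \cite{SZ}. The closest assumption-free result is that of Soloff, Barber and Willett \cite{SBW}. They prove that bagging stabilizes bounded predictions, which does not relate the training error to the risk.

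\subsection{Truncation of the risk}

An event of probability much smaller than $1/N$ is not seen in the sample, and it can carry an arbitrarily large loss. We therefore use the truncated relative risk of \cite{Alq}, which we index by the truncation level.

\begin{dfn}
For $\tau>0$ and $\theta,\theta'\in\Theta$, we put
$$R_\tau(\theta,\theta')=P\bigl[(\ell_\theta-\ell_{\theta'})\wedge\tau\bigr],\qquad
V_\tau(\theta,\theta')=P\bigl[(\ell_\theta-\ell_{\theta'})^2\wedge\tau^2\bigr].$$
We also put $T_\tau(u)=(u\wedge\tau)\vee(-\tau)$ and, for $\alpha>0$,
$$\Phi_\alpha(u)=-\frac{\log(1-\alpha u)}{\alpha},\qquad\Phi_\alpha^{-1}(u)=\frac{1-e^{-\alpha u}}{\alpha}.$$
\end{dfn}

\subsection{Main tools}

Our main tool is a statement about a fixed sample. It says that deleting an observation and duplicating it change the density of $\tth$ by nearly reciprocal factors.

\begin{dfn}
For a nonempty $I\subset\{1,\dots,N\}$, let $\rho_I$ be the distribution, given the sample, of the randomly weighted minimizer computed from $(Z_i)_{i\in I}$. For $i\in I$, let $\rho_I^{+i}$ be this distribution when $Z_i$ is counted twice, with two independent weights. We identify all these measures with their densities with respect to a common dominating measure.
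\end{dfn}

\begin{lemma}[Deletion and duplication]\label{key}
For any convex criterion, any sample and any $I$ with $n\geq2$ elements, we have almost everywhere
\begin{equation}\label{dup}
\sum_{i\in I}\rho_I^{+i}=n\rho_I
\end{equation}
and
\begin{equation}\label{deldup}
\sum_{i\in I}\Bigl(\rho_I-\sqrt{\rho_{I\setminus\{i\}}\,\rho_I^{+i}}\Bigr)_+\leq2d\,\rho_I.
\end{equation}
\end{lemma}

The proof is in Subsection \ref{proofkey}. The second tool is elementary.

\begin{dfn}
The affinity of two probability measures with densities $p$ and $q$ is $\A(P,Q)=\int\sqrt{pq}$. Their squared Hellinger distance is $1-\A(P,Q)$.
\end{dfn}

\begin{lemma}\label{hell}
If $|F|\leq\tau$ and $1-\A(P,Q)\leq h$, then
$$PF\leq QF+\sqrt{8hP(F^2)}+2\tau h.$$
\end{lemma}

\begin{proof}
We have $PF-QF=2\int F\sqrt p\,(\sqrt p-\sqrt q)-\int F(\sqrt p-\sqrt q)^2$, and $\int(\sqrt p-\sqrt q)^2\leq2h$. Apply the Cauchy-Schwarz inequality to the first term.
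\end{proof}

\subsection{A PAC-Bayesian theorem without a prior}

PAC-Bayesian bounds start from a product of independent factors of mean one, and pay a complexity term to evaluate it at a data-dependent parameter. Our first theorem bounds this price by a constant times $d$.

\begin{thm}\label{basic}
Let $\psi$ be any convex criterion. Let $t_1,\dots,t_N:\Theta\times\cZ\to[1/2,2]$ be measurable, with $P_i[t_i(\theta,\cdot)]\leq1$ for all $i$ and $\theta$. Then
$$\E\prod_{i=1}^N\sqrt{t_i(\tth,Z_i)}\leq e^{9d}.$$
\end{thm}

\begin{cor}\label{pac}
Let $F:\Theta\times\cZ\to[-\tau,\tau]$ be measurable, let $0<\lambda\leq N/(3\tau)$, and put $\widehat F(\theta)=\frac1N\sum_i\Phi_{\lambda/N}[F(\theta,Z_i)]$. With probability at least $1-\eps$ over the sample and the weights,
$$P[F(\tth,\cdot)]\leq\Phi_{\lambda/N}^{-1}\left\{\widehat F(\tth)+\frac{18d+2\log\frac1\eps}{\lambda}\right\}.$$
With probability at least $1-\eps$ over the sample, for all probability measures $\nu$ on $\Theta$,
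$$\int P[F(\theta,\cdot)]\,\nu(d\theta)\leq\Phi_{\lambda/N}^{-1}\left\{\nu\widehat F+\frac{2\mathcal K(\nu,\rho)+18d+2\log\frac1\eps}{\lambda}\right\}.$$
\end{cor}

Both results are proved in Subsection \ref{proofbasic}. The function $F$ need not be related to $\psi$, nor regular in $\theta$.

With $F(\theta,\cdot)=T_\tau(\ell_\theta-\ell_{\theta'})$, the first inequality is an empirical bound on $R_\tau(\tth,\theta')$ for an arbitrary loss. It has the form of \cite[Theorem 1.3]{Alq}, with $18d$ in place of the log-density with respect to the prior. The second inequality says that $\rho$ can serve as a prior, although it is computed from the same sample.

\begin{rmk}
For the median of an atomless distribution, $\tth$ is one of the observations. Then $\rho$ is almost surely singular with respect to any fixed prior, so no choice of prior yields Theorem \ref{basic}. This example also shows that the $t_i$ must be bounded from above.
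\end{rmk}

\subsection{Main results of the paper}

Theorem \ref{basic} is our first main result. The second is Theorem \ref{backward}, in Section \ref{localization}: the estimator solves exactly the population problem for a distribution close to $P$. Section \ref{application} derives risk bounds from it. Section \ref{proofs} contains the proofs. The Appendix shows that the weights can be neither removed nor replaced by those of Efron's bootstrap.

\section{Localization: the estimator solves a nearby problem}\label{localization}

In this section and the next one, $P_1=\dots=P_N=P$.

\subsection{Distribution of an observation given the parameter}

Truncation gives a meaning to risk minimization even when no risk exists.

\begin{dfn}
A parameter $\theta$ is \emph{optimal} for a probability measure $Q$ on $\cZ$ if $\psi_\theta$ is finite $Q$-almost surely and
$$Q\bigl[(\psi_\theta-\psi_{\theta'})\wedge\tau\bigr]\leq0\qquad\text{for all }\theta'\in\Theta\text{ and }\tau>0.$$
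\end{dfn}

For an integrable criterion this means that $\theta$ minimizes $Q\psi_\theta$.

\begin{dfn}
For $n\leq N$, let $\tth_n$ be the estimator computed from the first $n$ observations, and $\pi_n$ its unconditional distribution. Using a regular conditional distribution of the sample and the weights, we put
$$Q_\theta^n=\E\left[\frac{\sum_{i\leq n}w_i\delta_{Z_i}}{\sum_{i\leq n}w_i}\;\middle|\;\tth_n=\theta\right].$$
\end{dfn}

The distance from $Q^n_\theta$ to $P$ measures what the parameter reveals about one observation. The idea of considering one observation at a time appears in Bu, Zou and Veeravalli \cite{BZV}. They use the mutual information, which can be infinite here.

\subsection{Localization theorems}

\begin{thm}\label{step}
Let $n>2d$. Then $\int Q_\theta^n\,\pi_n(d\theta)=P$, the parameter $\theta$ is optimal for $Q_\theta^n$ for $\pi_n$-almost every $\theta$, and
\begin{equation}\label{onestep}
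\Bigl(1-\frac{2d}{n}\Bigr)^2\pi_n(d\theta)\leq\A(P,Q_\theta^n)^2\,\pi_{n-1}(d\theta).
\end{equation}
\end{thm}

In \cite[Section 2.1]{Alq}, localization is motivated by a heuristic: the best prior is the unconditional distribution of the estimator, and it should resemble a Gibbs distribution. Iterating \eqref{onestep} bounds this distribution by a Gibbs measure. Its energy is minus the logarithm of an affinity, so it does not depend on the scale of the criterion. This gives the following result.

\begin{thm}\label{backward}
Let $\psi$ be any convex criterion and $P$ any distribution.

\emph{(i)} If $N>2d$, then $\E\bigl[1-\A(P,Q^N_{\tth})\bigr]\leq2d/N$.

\emph{(ii)} Let $N\geq8d$ and put
\begin{equation}\label{delta}
\delta=\frac{4d+\log\frac1\eps}{N-1}.
\end{equation}
With probability at least $1-\eps$, there is a probability measure $Q$ on $\cZ$ such that $\tth$ is optimal for $Q$ and $\A(P,Q)\geq e^{-\delta}\geq1-\delta$.
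\end{thm}

Both theorems are proved in Subsection \ref{proofloc}. The measure $Q$ gives no mass to $\{\psi_{\tth}=+\infty\}$, so $\A(P,Q)^2\leq P(\psi_{\tth}<+\infty)$. We obtain:

\begin{cor}
If $N\geq8d$, then $P(\psi_{\tth}=+\infty)\leq2\delta$ with probability at least $1-\eps$.
\end{cor}

Up to constants this is the bound of \cite{CG}. Here the cost may be estimated from the same observations as the constraints.

\section{Application: risk bounds}\label{application}

Throughout this section $N\geq8d$, and $\delta$ is given by \eqref{delta}. In the first two subsections, the criterion is the loss: $\psi=\ell$ on $\Theta$. The proofs are in Subsection \ref{proofapp}.

\subsection{Bounds on the truncated risk}

\begin{thm}\label{trunc}
Assume that $\ell\geq0$, and let $\theta'\in\Theta$ and $\tau>0$. Then
$$\E R_\tau(\tth,\theta')\leq4\sqrt{\frac{d\,\E V_\tau(\tth,\theta')}{N}}+\frac{4\tau d}{N}+P(\ell_{\theta'}-\tau)_+.$$
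If $P(\ell_{\theta'}>\tau)\leq\eps/N$ and $\delta'=\delta+\eps/N$, then with probability at least $1-2\eps$,
$$R_\tau(\tth,\theta')\leq\sqrt{8\delta'\,V_\tau(\tth,\theta')}+2\tau\delta'.$$
\end{thm}

Only the tail of the comparator $\theta'$ appears. The other parameters may have losses with no finite moment. For exp-concave losses even this tail disappears, if the truncation is replaced by its smooth version $\Phi_\alpha^{-1}$.

\begin{thm}\label{expconcave}
Assume that $\theta\mapsto\exp(-\eta\ell_\theta(z))$ is concave on $\Theta$ for all $z$, for some $\eta>0$. With probability at least $1-\eps$, for all $\theta'\in\Theta$ and $0<\alpha\leq\eta$,
$$P\bigl[\Phi_\alpha^{-1}(\ell_{\tth}-\ell_{\theta'})\bigr]\leq\frac{2\delta}{\alpha}.$$
\end{thm}

In Example \ref{mixture}, suppose that $P$ has density $q_{\theta'}$ and take $\alpha=1/2$. The squared Hellinger distance between $q_{\tth}$ and $q_{\theta'}$ is then at most $2\delta$, whatever the components are.

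\subsection{Bound under the margin assumption}

\begin{thm}\label{margin}
Assume that $0\leq\ell\leq C$, and put $V(\theta,\theta')=P[(\ell_\theta-\ell_{\theta'})^2]$. With probability at least $1-\eps$, for all $\theta'\in\Theta$,
$$R(\tth)-R(\theta')\leq\sqrt{8\delta\,V(\tth,\theta')}+2C\delta.$$
Assume moreover that a minimizer $\oth$ of $R$ satisfies the assumption of Mammen and Tsybakov \cite{MT}: $V(\theta,\oth)^\kappa\leq c[R(\theta)-R(\oth)]$ on $\Theta$, for some $\kappa\geq1$ and $c>0$. Then, on the same event,
$$R(\tth)-R(\oth)\leq\max\Bigl\{4C\delta,\ \bigl[c(32\delta)^\kappa\bigr]^{\frac{1}{2\kappa-1}}\Bigr\}.$$
\end{thm}

\begin{rmk}[Adaptation]
For a single convex model, this is the rate of \cite[Theorem 3.2]{Alq} without the $\log\log N$ term. The main difference lies in the estimator, which uses none of $\kappa$, $c$, $C$ and $\eps$, and involves no selection of a temperature. Bounded exp-concave losses satisfy the assumption with $\kappa=1$ \cite{Meh}. Their excess risk is thus of order $(d+\log(1/\eps))/N$, with no Lipschitz condition.
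\end{rmk}

\begin{rmk}[Model selection]
Two estimators computed with the same weights, in dimensions $d$ and $d'$, form one randomly weighted minimizer in dimension $d+d'$. Corollary \ref{pac} therefore gives empirical bounds on their relative risk. Such bounds are the input of the selection algorithm of \cite{Cat,Alq}.
\end{rmk}

\subsection{Optimality at each distribution}

Theorem \ref{backward} bounds the error by a Hellinger modulus of continuity. As in Donoho and Liu \cite{DL}, the same modulus gives lower bounds. This lets us compare $\tth$ with estimators that are told that the true distribution is one of two candidates.

\begin{thm}\label{optimal}
Let $\oth$ be optimal for $P$, let $D$ be a Borel pseudo-metric on $\Theta$, and let $r\geq0$. Assume that $\log(1/\eps)\geq\max(d,3)$ and $n\leq(N-1)/20$. Suppose that for every $Q$, and every $\theta$ optimal for $Q$, some estimator $\hat\theta$ satisfies
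$$P^{\otimes n}\bigl(D(\hat\theta,\oth)>r\bigr)\leq\eps,\qquad Q^{\otimes n}\bigl(D(\hat\theta,\theta)>r\bigr)\leq\eps.$$
This estimator may depend on $P$, $Q$, $\oth$ and $\theta$. Then $D(\tth,\oth)\leq2r$ with probability at least $1-\eps$.
\end{thm}

At these confidence levels, one estimator is thus optimal for every $P$ and every $D$, up to constant factors in the error and the sample size.

\section{Conclusion}

For a randomly weighted minimizer, convexity in dimension $d$ is enough to bound the complexity by a constant times $d$. No prior, no temperature and no condition on the distribution is needed.

The results have limits. Theorem \ref{backward} is proved only for identically distributed observations. It controls bounded functions of the data, so it says nothing about the untruncated risk of an unbounded loss. Moreover $\tth$ remains sensitive to outliers, and we do not obtain sub-Gaussian deviations when the comparator has a heavy-tailed loss. We do not know whether data-dependent weights can remove this last restriction for all convex criteria.

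\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{key}}\label{proofkey}

We may take $I=\{1,\dots,n\}$. We write $\rho$, $\rho^{-i}$, $\rho^{+i}$ for $\rho_I$, $\rho_{I\setminus\{i\}}$, $\rho_I^{+i}$. The sample is fixed, and expectations are over the weights only.

The minimizer $\theta(w)$ depends only on $w/\sum_jw_j$. This vector is independent of $\sum_jw_j$, whose mean is $n$. Moreover $se^{-s}$ is the density of a sum of two exponential variables. Hence, for bounded measurable $h$,
\begin{equation}\label{sizebias}
\E\left[\frac{w_i}{\sum_jw_j}h(\theta(w))\right]=\frac1n\E\bigl[w_ih(\theta(w))\bigr]=\frac1n\rho^{+i}h.
\end{equation}
Summing over $i$ gives \eqref{dup}.

We prove \eqref{deldup} first in a regularized setting. Let $\varphi_1,\dots,\varphi_n$ be convex functions of class $C^2$ on $\R^d$. Fix $\sigma>0$ and affinely independent points $v_0,\dots,v_d$. We add auxiliary functions $\varphi_{n+1},\dots,\varphi_{n'}$, namely $d+2$ copies of each function $\frac\sigma2|\theta-v_l|^2$. They receive exponential weights like the others.

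\begin{dfn}
A multi-index $k\in\mathbb N^{n'}$ is \emph{admissible} if $k_j\geq1$ for all $j>n$. We put $|k|=\sum_jk_j$, and denote the unit multi-indices by $e_j$. Let $G^k$ be a vector of independent Gamma variables with shapes $k_j$ and scale one, with $G_j^k=0$ if $k_j=0$. We write $g_j=\nabla\varphi_j(\theta)$, and let $M_k(\theta,\cdot)$ be the density of $\sum_jG_j^kg_j$.
\end{dfn}

Let us check that this density exists. The characteristic function of the sum is $\prod_j(1-\mathrm i\langle\xi,g_j\rangle)^{-k_j}$. We have
$$\max_l|\langle\xi,\theta-v_l\rangle|\geq\tfrac12\max_l|\langle\xi,v_l-v_0\rangle|,$$
and the right-hand side is a norm of $\xi$. For admissible $k$, the characteristic function is therefore $O((1+|\xi|)^{-d-2})$, uniformly in $\theta$. So $M_k(\theta,y)$ is bounded, jointly continuous, and of class $C^1$ in $y$.

If $k$ is admissible and $k_j\geq1$, the decay for $k-e_j$ is $O((1+|\xi|)^{-d-1})$, so $M_{k-e_j}$ is still bounded and continuous. All these densities are log-concave in $y$, because linear images of log-concave distributions are log-concave \cite{Pre}.

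Up to normalization, $M_k(\theta,0)$ is a value of a multivariate B-spline. Identities \eqref{id1} to \eqref{id3} below are forms of the classical recurrences for these splines \cite{Mic,KMR}.

\begin{lemma}\label{spline}
Fix $\theta$. Assume that $k_j\geq1$ for all $j$ and that $M_k(\theta,0)>0$. Put
$$x_j=\frac{M_{k-e_j}(\theta,0)\,M_{k+e_j}(\theta,0)}{M_k(\theta,0)^2}.$$
Then $0\leq x_j\leq1$ and $\sum_jk_j(1-x_j)=d$.
\end{lemma}

\begin{proof}
We omit $\theta$. The function $f(s)=e^{-s}M_{k-e_j}(-sg_j)$ is log-concave on $[0,\infty)$, and
$$M_{k-e_j}(0)=f(0),\qquad M_k(0)=\int_0^\infty f(s)\,ds,\qquad M_{k+e_j}(0)=\int_0^\infty sf(s)\,ds.$$
Log-concavity gives $f(0)f(s+u)\leq f(s)f(u)$. Integrating over $s,u\geq0$, we get $x_j\leq1$.

Comparing characteristic functions gives
\begin{equation}\label{id1}
M_{k-e_j}=M_k+\langle g_j,\nabla M_k\rangle.
\end{equation}
Next, $\E[G_j^kh(G^k)]=k_j\E[h(G^{k+e_j})]$ for bounded measurable $h$. Applying this to functions of $\sum_jG_j^kg_j$, we find that for all $y$,
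\begin{equation}\label{id2}
\sum_jk_jM_{k+e_j}(y)\,g_j=yM_k(y).
\end{equation}
Take the divergence of \eqref{id2} at $y=0$. The right-hand side gives $dM_k(0)$. By \eqref{id1} applied to $k+e_j$, the left-hand side gives $\sum_jk_j[M_k(0)-M_{k+e_j}(0)]$. Hence
\begin{equation}\label{id3}
\sum_jk_jM_{k+e_j}(0)=(|k|-d)M_k(0).
\end{equation}
Finally, multiply \eqref{id1} at $y=0$ by $k_jM_{k+e_j}(0)$ and sum over $j$. The gradient term vanishes by \eqref{id2}, and \eqref{id3} gives $\sum_jk_jx_j=|k|-d$.
\end{proof}

We now compute the density of the minimizer. The change of variables is classical; see Skovgaard \cite{Sko}, and \cite{CMS} for its use in a stability argument. Let us expand
$$\det\Bigl(\sum_jw_j\nabla^2\varphi_j(\theta)\Bigr)=\sum_{|b|=d}H_b(\theta)w^b,\qquad w^b=\prod_jw_j^{b_j}.$$
The coefficients $H_b$ are continuous. They are also nonnegative: write each Hessian as a sum of positive semidefinite matrices of rank one, and apply the Cauchy-Binet formula.

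\begin{lemma}\label{density}
For admissible $a$, the minimizer of $\sum_jG_j^a\varphi_j$ has the density $p_a=\sum_{|b|=d}p_{a,b}$, where
$$p_{a,b}(\theta)=H_b(\theta)\,\E\bigl[(G^a)^b\bigr]\,M_{a+b}(\theta,0).$$
\end{lemma}

\begin{proof}
The function $\varphi=\sum_jG_j^a\varphi_j$ is almost surely strongly convex. So $\nabla\varphi$ is a diffeomorphism of $\R^d$. Let $h$ and $u$ be continuous with compact support. The substitution $y=\nabla\varphi(\theta)$ gives
\begin{align*}
\int u(y)\,\E h\bigl((\nabla\varphi)^{-1}(y)\bigr)\,dy
&=\int h(\theta)\sum_{|b|=d}H_b(\theta)\,\E\bigl[(G^a)^bu(\nabla\varphi(\theta))\bigr]\,d\theta\\
&=\int u(y)\int h(\theta)\sum_{|b|=d}H_b(\theta)\,\E\bigl[(G^a)^b\bigr]M_{a+b}(\theta,y)\,d\theta\,dy.
\end{align*}
In the second line we used that the distribution of $G^a$, weighted by $w^b$, is $\E[(G^a)^b]$ times that of $G^{a+b}$. On both sides, $u$ is integrated against a continuous function of $y$. These two functions are thus equal, and we evaluate them at $y=0$.
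\end{proof}

\begin{proof}[Proof of \eqref{deldup} in the regularized setting]
Let $a=(1,\dots,1)$. The three densities are $\rho=p_a$ and $\rho^{\pm i}=p_{a\pm e_i}$, for $i\leq n$.

Fix $\theta$, and fix $b$ such that $p_{a,b}(\theta)>0$. Let $x_j$ be given by Lemma \ref{spline} with $k=a+b$. Put $x_{i,b}=x_i$ if $b_i=0$, and $x_{i,b}=0$ otherwise. At most $d$ indices have $b_i>0$, so Lemma \ref{spline} gives
$$\sum_{i\leq n}(1-x_{i,b})\leq d+\sum_jk_j(1-x_j)=2d.$$
If $b_i=0$, the factor $\E[(G^a)^b]$ does not depend on $a_i$. In this case $p_{a-e_i,b}\,p_{a+e_i,b}=x_ip_{a,b}^2$. Since $\sqrt{x_i}\geq x_i$, we have in all cases
$$\sqrt{p_{a-e_i,b}\,p_{a+e_i,b}}\geq x_{i,b}\,p_{a,b}.$$
Sum over the $b$ such that $p_{a,b}(\theta)>0$. The Cauchy-Schwarz inequality gives $\sqrt{\rho^{-i}\rho^{+i}}\geq\sum_bx_{i,b}p_{a,b}$. Therefore
$$\sum_{i\leq n}\Bigl(\rho-\sqrt{\rho^{-i}\rho^{+i}}\Bigr)_+\leq\sum_bp_{a,b}\sum_{i\leq n}(1-x_{i,b})\leq2d\,\rho.\qedhere$$
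\end{proof}

\begin{proof}[Proof of \eqref{deldup} in general]
We have $2\sqrt{xy}=\inf_{s>0}(sx+y/s)$ for $x,y\geq0$. So \eqref{deldup} is equivalent to the countable family of inequalities between measures
$$2(|J|-2d)\rho\leq\sum_{i\in J}\bigl(s_i\rho^{-i}+s_i^{-1}\rho^{+i}\bigr),$$
indexed by the sets $J\subset I$ and the positive rationals $s_i$. These inequalities are linear, hence preserved by weak limits. We take four successive limits. In each one, the minimizers converge for every positive value of the weights, so the $2n+1$ distributions converge weakly.

First, mollification extends the result to finite convex functions $\varphi_1,\dots,\varphi_n$. Second, a proper lower semicontinuous convex function is the increasing limit of its Moreau envelopes, which are finite and convex. This extends the result to $\varphi_i(\theta)=\psi_\theta(Z_i)$. In both steps the auxiliary functions are kept fixed. The weighted sums epi-converge to a proper strongly convex function, so their minimizers converge \cite[Proposition 7.4, Theorems 7.17 and 7.33]{RW}.

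Third, let $v_0,\dots,v_d$ tend to $0$. The minimizer is a proximal map evaluated at a weighted mean of the $v_l$, and proximal maps are continuous. The auxiliary terms become $\sigma W|\theta|^2/2$, where $W>0$ is the sum of their weights.

Fourth, let $\sigma$ tend to $0$. Let $f$ be the weighted criterion and $\theta^*$ its minimizer of smallest norm. The regularized minimizer $\theta_\sigma$ satisfies $|\theta_\sigma|\leq|\theta^*|$ and $f(\theta_\sigma)\leq f(\theta^*)+\sigma W|\theta^*|^2/2$. By lower semicontinuity, its only cluster point is $\theta^*$.
\end{proof}

\subsection{Proof of Theorem \ref{basic} and Corollary \ref{pac}}\label{proofbasic}

We have $-\log(1-x)\leq(2\log2)x$ on $[0,1/2]$. Hence, for $0\leq2u\leq m\leq N$,
\begin{equation}\label{product}
\prod_{n=m+1}^N\Bigl(1-\frac un\Bigr)^{-2}\leq\exp\Bigl(4u\,\log2\,\log\frac Nm\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{basic}]
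If $N<16d$, the product is at most $2^{8d}\leq e^{9d}$. Assume $N\geq16d$ and put $m=\lfloor N/2\rfloor\geq8d$.

Fix the sample and write $t_i$ for $t_i(\theta,Z_i)$. For a set $I$ with $n\geq m$ elements, put
$$W_I=\binom nm^{-1}\sum_{J\subset I,\ |J|=m}\rho_J\prod_{i\in I\setminus J}t_i.$$
If $n>m$, counting the occurrences of each $J$ gives $W_I=\frac1n\sum_{i\in I}t_iW_{I\setminus\{i\}}$. We claim that almost everywhere
\begin{equation}\label{induction}
W_I\geq\gamma_n^2\,\rho_I\prod_{i\in I}t_i^{1-m/n},\qquad\text{where }\gamma_n=\prod_{l=m+1}^n\Bigl(1-\frac{4d}{l}\Bigr).
\end{equation}
This is an equality for $n=m$. Assume it holds for $n-1\geq m$. Then
$$W_I\geq\frac{\gamma_{n-1}^2}{n}\sum_{i\in I}y_i^2\rho_{I\setminus\{i\}},\qquad
y_i=\Bigl(t_i^{m/(n-1)}\prod_{l\in I}t_l^{1-m/(n-1)}\Bigr)^{1/2}.$$
Let $\bar y$ be the arithmetic mean of the $y_i$. Since $t_i\in[1/2,2]$, we have $\max_iy_i\leq2\bar y$. Comparison with the geometric mean gives $\bar y^2\geq\prod_{i\in I}t_i^{1-m/n}$. By \eqref{dup}, the Cauchy-Schwarz inequality and \eqref{deldup},
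\begin{align*}
\Bigl(\frac{\rho_I}{n}\sum_{i\in I}y_i^2\rho_{I\setminus\{i\}}\Bigr)^{1/2}
&\geq\frac1n\sum_{i\in I}y_i\sqrt{\rho_{I\setminus\{i\}}\,\rho_I^{+i}}\\
&\geq\Bigl(\bar y-\frac{2d}{n}\max_iy_i\Bigr)\rho_I\geq\Bigl(1-\frac{4d}{n}\Bigr)\bar y\,\rho_I.
\end{align*}
This proves \eqref{induction} where $\rho_I>0$, and it is trivial elsewhere.

Take $I=\{1,\dots,N\}$, integrate \eqref{induction} in $\theta$, and take the expectation over the sample. The measure $\rho_J$ is independent of $(Z_i)_{i\notin J}$, so the left-hand side gives at most $1$. By \eqref{product} and $N/m\leq17/8$,
$$\E\prod_{i=1}^Nt_i(\tth,Z_i)^{1-m/N}\leq\gamma_N^{-2}\leq\exp\Bigl(16d\,\log2\,\log\frac{17}{8}\Bigr)\leq e^{9d}.$$
As $1-m/N\geq1/2$, Jensen's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pac}]
We use the factors of \cite[Lemma 1.2]{Alq}. With $\alpha=\lambda/N$, put
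$$t_i(\theta,z)=\frac{1-\alpha F(\theta,z)}{1-\alpha P_i[F(\theta,\cdot)]}.$$
They have mean one, and lie in $[1/2,2]$ because $\alpha\tau\leq1/3$. By convexity of $\Phi_\alpha$,
$$\frac12\sum_i\log t_i(\theta,Z_i)\geq U(\theta):=\frac\lambda2\Bigl\{\Phi_\alpha\bigl(P[F(\theta,\cdot)]\bigr)-\widehat F(\theta)\Bigr\}.$$
Thus $\E e^{U(\tth)}\leq e^{9d}$, and Markov's inequality gives the first bound.

Markov's inequality also gives $\rho(e^U)\leq e^{9d}/\eps$ with probability at least $1-\eps$. For all $\nu$ we have $\nu U\leq\mathcal K(\nu,\rho)+\log\rho(e^U)$ \cite[Lemma 1.1]{Alq}. The second bound follows by Jensen's inequality for $\Phi_\alpha$.
\end{proof}

\subsection{Proof of Theorems \ref{step} and \ref{backward}}\label{proofloc}

\begin{proof}[Proof of Theorem \ref{step}]
The first claim holds because the weights are independent of the sample.

For $\pi_n$-almost every $\theta$, the conditional distribution given $\tth_n=\theta$ is carried by the samples and weights whose minimizer is $\theta$. For these, all $\psi_\theta(Z_i)$ are finite, and $\sum_iw_i[(\psi_\theta-\psi_{\theta'})(Z_i)\wedge\tau]\leq0$ for all $\theta'$ and $\tau$. Normalizing and integrating shows that $\theta$ is optimal for $Q_\theta^n$.

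We turn to \eqref{onestep}, with the notation of Subsection \ref{proofkey}. Let $s(\theta,z)$ be measurable, and bounded away from $0$ and $\infty$. By \eqref{deldup},
$$2(n-2d)\rho(d\theta)\leq\sum_{i=1}^n\Bigl[s(\theta,Z_i)\rho^{-i}(d\theta)+\frac{\rho^{+i}(d\theta)}{s(\theta,Z_i)}\Bigr].$$
Take expectations and divide by $n$. The measure $\rho^{-i}$ is independent of $Z_i$ and has mean $\pi_{n-1}$. For the terms in $\rho^{+i}$ we use \eqref{sizebias}. We get
$$2\Bigl(1-\frac{2d}n\Bigr)\pi_n(d\theta)\leq P[s(\theta,\cdot)]\,\pi_{n-1}(d\theta)+Q_\theta^n[1/s(\theta,\cdot)]\,\pi_n(d\theta).$$
Let $L$ be the density of the absolutely continuous part of $\pi_{n-1}$ with respect to $\pi_n$. Then, $\pi_n$-almost everywhere,
$$2\Bigl(1-\frac{2d}n\Bigr)\leq L(\theta)P[s(\theta,\cdot)]+Q_\theta^n[1/s(\theta,\cdot)].$$

Let $p_\theta$ and $q_\theta=1-p_\theta$ be jointly measurable densities of $P$ and $Q_\theta^n$ with respect to $P+Q_\theta^n$. Choose $s=\gamma\sqrt{(q_\theta+\zeta)/(p_\theta+\zeta)}$, with $\gamma$ and $\zeta$ positive rationals. As $\zeta\to0$, the right-hand side tends to $(\gamma L(\theta)+1/\gamma)\A(P,Q_\theta^n)$, by dominated convergence. Taking the infimum over $\gamma$, we obtain
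$$1-\frac{2d}n\leq\sqrt{L(\theta)}\,\A(P,Q_\theta^n).$$
We square this inequality and use $L\pi_n\leq\pi_{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{backward}]
By \eqref{onestep}, $\E[\A(P,Q_{\tth}^N)^{-2}]\leq(1-2d/N)^{-2}$. Jensen's inequality gives (i).

For (ii), put $m=\lceil N/2\rceil\geq4d$ and $A(\theta)=\max_{m<n\leq N}\A(P,Q_\theta^n)$. By \eqref{onestep}, $\pi_N$ is absolutely continuous with respect to each $\pi_n$ with $m<n\leq N$. So $\pi_N$-almost every $\theta$ is optimal for all the corresponding $Q_\theta^n$.

Now iterate \eqref{onestep} and apply \eqref{product}. Since $8(\log2)^2\leq4$, $A\leq1$ and $2(N-m)\geq N-1$, we get
$$\pi_N(d\theta)\leq e^{4d}A(\theta)^{N-1}\pi_m(d\theta).$$
Hence $\pi_N(A<e^{-\delta})\leq e^{4d-(N-1)\delta}=\eps$.
\end{proof}

\subsection{Proof of the theorems of Section \ref{application}}\label{proofapp}

In the first three proofs we write $f=\ell_{\tth}-\ell_{\theta'}$.

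\begin{proof}[Proof of Theorem \ref{trunc}]
Put $F=T_\tau(f)$. Then $R_\tau(\tth,\theta')\leq PF$ and $P(F^2)=V_\tau(\tth,\theta')$. Since $f\geq-\ell_{\theta'}$, we have $F\leq f\wedge\tau+(\ell_{\theta'}-\tau)_+$. So $QF\leq Q(\ell_{\theta'}-\tau)_+$ whenever $\tth$ is optimal for $Q$. If also $1-\A(P,Q)\leq h$, Lemma \ref{hell} gives
\begin{equation}\label{forward}
R_\tau(\tth,\theta')\leq\sqrt{8hV_\tau(\tth,\theta')}+2\tau h+Q(\ell_{\theta'}-\tau)_+.
\end{equation}
Take $Q=Q_{\tth}^N$ and $h=1-\A(P,Q)$. The mean of $Q$ is $P$, and $\E h\leq2d/N$. The first bound follows by the Cauchy-Schwarz inequality.

For the second bound, let $E=\{\ell_{\theta'}\leq\tau\}$. All the observations fall in $E$ with probability at least $1-\eps$. Given this event, they are independent with distribution $P'=P(\cdot\,|E)$. Apply Theorem \ref{backward} on the sample space $E$. With conditional probability at least $1-\eps$, the estimator is optimal for some $Q$ carried by $E$, with
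$$\A(P,Q)=\sqrt{P(E)}\,\A(P',Q)\geq(1-\eps/N)e^{-\delta}\geq1-\delta'.$$
We use \eqref{forward} with $h=\delta'$. Its last term is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expconcave}]
Let $Q$ be given by Theorem \ref{backward} (ii). For $0<s\leq1/2$, put $\theta_s=(1-s)\tth+s\theta'$. Exp-concavity gives
$$\eta(\ell_{\tth}-\ell_{\theta_s})\geq\log\bigl[1+s(e^{\eta f}-1)\bigr]\geq\log(1-s).$$
By optimality, and monotone convergence as $\tau\to\infty$, we have $Q\log[1+s(e^{\eta f}-1)]\leq0$. Divide by $s$ and let $s$ decrease to $0$. Monotone convergence gives $Qe^{\eta f}\leq1$. Hence $Qe^{\alpha f}\leq1$ by Jensen's inequality. Finally, by the Cauchy-Schwarz inequality,
$$1-2\delta\leq\A(P,Q)^2\leq Q(e^{\alpha f})\,P(e^{-\alpha f})\leq P(e^{-\alpha f}).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{margin}]
The first bound is \eqref{forward} with $\tau=C$, $h=\delta$, and $Q$ given by Theorem \ref{backward} (ii). This $Q$ does not depend on $\theta'$.

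Put $K=R(\tth)-R(\oth)$. If $K>4C\delta$, then $K^2\leq32\delta(cK)^{1/\kappa}$, that is, $K^{2\kappa-1}\leq c(32\delta)^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
By Theorem \ref{backward}, it suffices to show that $D(\theta,\oth)\leq2r$ whenever $\theta$ is optimal for some $Q$ with $\A(P,Q)\geq e^{-\delta}$.

Suppose this fails. Then the event $\{D(\hat\theta,\oth)\leq r\}$ defines a test between $P^{\otimes n}$ and $Q^{\otimes n}$ whose two error probabilities sum to at most $2\eps$. By Le Cam's inequality \cite[Lemma 2.3]{Tsy}, this sum is at least $\frac12\A(P,Q)^{2n}\geq\frac12e^{-2n\delta}$. Our assumptions give $2n\delta\leq\frac12\log(1/\eps)$. Hence $\sqrt\eps\leq4\eps$, which contradicts $\eps\leq e^{-3}$.
\end{proof}

\section*{Appendix: failure of the unweighted minimizer}

The following example is a variant of Feldman's construction \cite{Fel}, arranged so that the empirical minimizer is unique.

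\begin{prop}
Let $N\geq1$ and $\zeta>0$, and let $\Theta$ be the closed unit disc of $\R^2$. There are a distribution $P$ on a finite set, and a loss with values in $[0,1]$, convex and continuous in $\theta$, with the following property. For every sample of size $N$, the empirical risk has a unique minimizer $\hat\theta$, and $R(\hat\theta)-\min R\geq1-\zeta$.
\end{prop}

\begin{proof}
Let $P$ be uniform on $\{1,\dots,M\}$, with $M>N$, and put $u_z=\frac12(1,(N+1)^{-z})$. For a multiset $S$ of $N$ points, let $x_S$ be the unit vector in the direction of $\sum_{z\in S}u_z$. By uniqueness of expansions in base $N+1$, the $x_S$ are distinct. Choose $B\geq1$ such that $B(1-\langle x_S,x_{S'}\rangle)\geq1$ for all $S\neq S'$. The convex function
$$b_S(\theta)=\bigl(1-B(1-\langle x_S,\theta\rangle)\bigr)_+$$
maps $\Theta$ to $[0,1]$. It equals $1$ at $x_S$, and vanishes at $0$ and at the other $x_{S'}$. For $0<\gamma<1/2$, put
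$$\ell_\theta(z)=(1-2\gamma)\max_{S\not\ni z}b_S(\theta)+\gamma(1-\langle u_z,\theta\rangle).$$
If the sample is $S$, the first term vanishes at $x_S$ for every $z\in S$. The sum of the second terms is minimized only at $x_S$. So $\hat\theta=x_S$. Now $R(x_S)\geq(1-2\gamma)(1-N/M)$, while $R(0)=\gamma$. It remains to take $\gamma$ small and $M$ large.
\end{proof}

In this example the empirical risk of $\hat\theta$ is at most $2\gamma$, and its risk is close to $1$. So Corollary \ref{pac} and Theorem \ref{margin} fail for $\hat\theta$, and hence so do Theorems \ref{basic} and \ref{backward}. A resample from Efron's bootstrap is again a multiset of $N$ points, and its minimizer fails in the same way.

\end{document}
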